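# Pointwise controllability by multipoles as the limit of internal controllability for almost every rectangular plate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hinged rectangular plate $\Omega$ is controlled during a time $T$ by a force supported in $p$ discs of radius $\varepsilon$. Put $T_m=|\Omega|/(2p(2m+1))$ and $T_{-1}=\infty$, and let $T_m<T<T_{m-1}$. We consider initial data whose coefficients at the frequency $\lambda$ decay like $e^{-\lambda^\gamma}$, with $1/2<\gamma<1$. For almost every aspect ratio and almost every choice of the centres, we prove that the worst-case $L^2$ cost of the control is $\varepsilon^{-1-m+o(1)}$. Suitable controls of size $O(\varepsilon^{-1-m})$ converge to a pointwise control made of derivatives of Dirac masses of order at most $m$. This order cannot be lowered for any nonzero finite combination of eigenfunctions. The proof uses a complex aspect ratio, which turns the exponentials of the moment problem into a system that is locally a Gabor system with Hermite windows.

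**Keywords:** Plate equation, Internal control, Pointwise control, Minimal time, Vector-valued exponentials.

**AMS Subject Classifications:** 93B05, 93B07, 74K20, 42C15.

## 1 Introduction

This paper concerns the behaviour of the internal controls of a plate when the control region shrinks to finitely many points. The system is

$$\partial_t^2y+\Delta^2y=h\quad\text{in }\Omega\times(0,T),\tag{1}$$

$$y=\Delta y=0\quad\text{on }\partial\Omega\times(0,T),\tag{2}$$

$$y(\cdot,0)=y^0,\qquad \partial_ty(\cdot,0)=y^1,\tag{3}$$

where $\Omega=(0,\pi)\times(0,\pi/\sqrt\alpha)$ and $\alpha>0$. Every rectangle has this form after scaling. The force $h$ is supported in the union $\omega_\varepsilon$ of the discs of radius $\varepsilon$ centred at distinct points $\xi^1,\dots,\xi^p\in\Omega$. It must bring the plate to rest at time $T$.

In one dimension, the limit $\varepsilon\to0$ was studied by Fabre and Puel [6] for the string, by Abdelli and Ben Aissa [1] for the beam, and by Letrouit [13] for the heat equation. Cancellations between nearby point sources of acoustic waves were studied by Ammari and Sini [3].

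For rectangular plates, Jaffard [11], improving on Haraux [8], proved exact controllability from any nonempty open set in any time. Komornik and Loreti [12] treated short segments. For a force at one point, Haraux and Jaffard [9] found a minimal time. On a general plate with simple spectrum, at a point where no eigenfunction vanishes, every finite combination of eigenfunctions is controllable if $T>|\Omega|/2$, and no nonzero one is if $T<|\Omega|/2$. Thus in short time the internal controls of such data exist for every $\varepsilon$, but they cannot converge to a point force.

Our aim is to find how fast the controls blow up and what replaces the point force. The answer is governed by the times

$$T_m=\frac{|\Omega|}{2p(2m+1)}\quad(m\ge0),\qquad T_{-1}=\infty .$$

We work with a space $X_\gamma$, $1/2<\gamma<1$, of very smooth data, which contains the finite combinations of eigenfunctions. For almost every $(\alpha,\xi^1,\dots,\xi^p)$ we prove the following (Theorems 6.1 and 6.2).

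- $T_m$ is the minimal time for control by multipoles of order at most $m$ placed at the points $\xi^q$.
- If $T_m<T<T_{m-1}$, the cost of controlling the unit ball of $X_\gamma$ from $\omega_\varepsilon$ is $\varepsilon^{-1-m+o(1)}$. There are controls of size $O(\varepsilon^{-1-m})$ which converge to such multipoles.
- If in addition $m\le2$, the cost of each nonzero finite combination of eigenfunctions is comparable to $\varepsilon^{-1-m}$.

For one disc, the exponent therefore jumps by one at each of the times $|\Omega|/2,\ |\Omega|/6,\ |\Omega|/10,\dots$. The first of these is the time of [9]. We do not treat the critical cases $T=T_m$, nor general data of finite energy.

The lower bound on the worst-case cost comes from a dimension count. The difficulty is to show that $k=p(2m+1)$ inputs really divide the control time by $k$. Density alone does not give this: for exponentials with coefficients in $\mathbb C^k$ and frequencies of density $D$, the critical length can be any number between $2\pi D/k$ and $2\pi D$ [4]. We parametrize time by the direction of the wave vector and make $\alpha$ complex. The exponentials then become Gaussian wave packets, to which a theorem of Abreu [2] applies locally. We return to real $\alpha$ through the subharmonicity of the logarithm of a Gram determinant. This last step is in the spirit of Herman's method for Lyapunov exponents [10].

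The paper is organized as follows. Section 2 contains the moment equations and the estimates near the points $\xi^q$. Section 3 deals with complex $\alpha$. In Section 4 we deduce an inverse inequality for almost every real $\alpha$. Section 5 gives the estimates on the pointwise controls, and in Section 6 we pass to the limit.

## 2 Moment equations and estimates near a point

Functions are complex valued, $\mathbb N=\{1,2,\dots\}$, and $c,C$ denote positive constants which may change from line to line. For $n\in\mathbb N^2$ put

$$e_n(x)=\sin(n_1x_1)\sin(\sqrt\alpha\,n_2x_2),\qquad\lambda_n=n_1^2+\alpha n_2^2,\qquad s_n=n_2/n_1 .$$

Let $D=|\Omega|/(4\pi)$ and $\theta_\alpha(s)=\arctan(\sqrt\alpha\,s)$. Counting lattice points in a sector of an ellipse gives, for every interval $I\subset(0,\infty)$,

$$\#\{n:\ s_n\in I,\ \lambda_n\le R\}=\tfrac2\pi|\theta_\alpha(I)|\,DR+O(\sqrt R).\tag{4}$$

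Let $J=\{+,-\}\times\mathbb N^2$. For $j=(\pm,n)$ put $\mu_j=\pm\lambda_n$ and $\phi_j(x,t)=e^{i\mu_j(t-T/2)}e_n(x)$. Multiplying (1) by $\phi_j$, we see that $h$ brings $Y=(y^0,y^1)$ to rest at time $T$ if and only if

$$\langle h,\phi_j\rangle=b_j:=e^{-i\mu_jT/2}\int_\Omega(i\mu_jy^0-y^1)e_n\,dx\qquad(j\in J),\tag{5}$$

where the pairing is bilinear. For $1/2<\gamma<1$, the space $X_\gamma$ consists of the data with

$$\|Y\|_\gamma^2=\sum_{j\in J}e^{2|\mu_j|^\gamma}|b_j|^2<\infty .$$

We call $Y$ a *finite combination* if only finitely many $b_j$ are nonzero.

An *internal control* for $Y$ is a solution $h\in L^2(\omega_\varepsilon\times(0,T))$ of (5). We denote by $\mathcal K_\varepsilon(T,Y)$ the least norm of such a control, and we set

$$\mathcal K_\varepsilon(T)=\sup_{\|Y\|_\gamma\le1}\mathcal K_\varepsilon(T,Y).$$

Since $|\phi_j|\le1$, the Cauchy–Schwarz inequality gives

$$\mathcal K_\varepsilon(T,Y)\ge c(T,Y)\,\varepsilon^{-1}\qquad(Y\ne0).\tag{6}$$

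A *pointwise control of order at most $m$* for $Y$ is a solution of (5) of the form

$$h=\sum_{q=1}^p\sum_{|\beta|\le m}v_{q,\beta}(t)\,\partial^\beta\delta_{\xi^q},\tag{7}$$

where the $v_{q,\beta}$ are distributions supported in $[0,T]$. It is *smooth* if they belong to $C_c^\infty(0,T)$.

For $l\ge0$ let $P_{\pm l}=(-i\partial_1\pm\partial_2)^l$. If the wave vector of a plane wave has polar coordinates $(r,\theta)$, then $P_l$ multiplies that wave by $r^{|l|}e^{il\theta}$. Given $m$, put $k=p(2m+1)$, so that $T_m=2\pi D/k$. Define the columns

$$w_n=\big(P_le_n(\xi^q)\big)_{1\le q\le p,\ |l|\le m}\in\mathbb C^k,\qquad w_{(\pm,n)}=w_n .$$

They satisfy $|w_n|\le C\lambda_n^{m/2}$. Since $P_1P_{-1}=-\Delta$, each $\partial^\beta$ is a combination of the operators $(-\Delta)^rP_l$ with $2r+|l|=|\beta|$. Hence

$$\partial^\beta e_n(\xi^q)=Q_{q,\beta}(\lambda_n)\,w_n\qquad(|\beta|\le m),\tag{8}$$

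where $Q_{q,\beta}$ is a row of polynomials of degree at most $m/2$, independent of $n$.

**Lemma 2.1.** *Let $h$ be a smooth pointwise control of order at most $m$ for $Y$. For small $\varepsilon$ there are internal controls $h_\varepsilon$ for $Y$ such that*

$$\|h_\varepsilon\|_{L^2}\le C\varepsilon^{-1-m}\max_{q,\beta}\|v_{q,\beta}\|_{H^{2m+2}},\qquad h_\varepsilon\to h\ \text{ in }\mathcal D'(\Omega\times\mathbb R).$$

*The solutions of (1)–(3) with forces $h_\varepsilon$ and $h$ coincide outside $\omega_\varepsilon$.*

*Proof.* Let $r=m+1$. Multiply the fundamental solution $c_r|x|^{4r-2}\log|x|$ of $\Delta^{2r}$ by a smooth cutoff which equals $1$ near $0$ and has compact support in the unit disc. We obtain $\Gamma\in H^m$ such that $\rho=\delta_0-\Delta^{2r}\Gamma$ is smooth.

Write $g_{q,\varepsilon}(x)=\varepsilon^{-2}g((x-\xi^q)/\varepsilon)$. Then $\delta_{\xi^q}=\rho_{q,\varepsilon}+\varepsilon^{4r}\Delta^{2r}\Gamma_{q,\varepsilon}$. The function

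$$h_\varepsilon=\sum_{q,\beta}\Big(v_{q,\beta}\,\partial^\beta\rho_{q,\varepsilon}+\varepsilon^{4r}\big((-\partial_t^2)^rv_{q,\beta}\big)\,\partial^\beta\Gamma_{q,\varepsilon}\Big)$$

satisfies the stated bound. Moreover

$$h-h_\varepsilon=\big(\Delta^{2r}-(-\partial_t^2)^r\big)\sum_{q,\beta}\varepsilon^{4r}v_{q,\beta}\,\partial^\beta\Gamma_{q,\varepsilon},$$

which tends to $0$ in $\mathcal D'$. The operator on the right is divisible by $\partial_t^2+\Delta^2$. So the two solutions differ by a distribution with compact support in $\omega_\varepsilon\times(0,T)$. ∎

**Proposition 2.2.** *Let $\alpha$ and the points $\xi^q$ be arbitrary. If $T<T_m$, then for small $\varepsilon$*

$$\mathcal K_\varepsilon(T)\ge\varepsilon^{-2-m}\exp(-C|\log\varepsilon|^\gamma).$$

*Proof.* Choose $\eta>0$ with $k(1+\eta)(T+2\eta)<2\pi D$. For large $R$, put $R'=(1+\eta)R/2$ and $t_\nu=\pi\nu/R'$, $\nu\in\mathbb Z$. Consider

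$$f(t)=\sum_{\lambda_n\le R}a_nw_ne^{i(\lambda_n-R/2)t}.$$

Requiring $f(t_\nu)=0$ whenever $|t_\nu|\le T/2+\eta$ imposes at most $k(T+2\eta)R'/\pi+k$ linear conditions. By (4) there is a solution with $\sum|a_n|^2=1$. It satisfies $\sup_{\mathbb R}|f|\le CR^{(m+1)/2}$.

Let $N=\lfloor\eta^2R/(2e)\rfloor$ and $\operatorname{sinc}x=(\sin x)/x$. For $|t|\le T/2$, the function

$$t'\mapsto f(t')\operatorname{sinc}^N\Big(\frac{\eta R(t-t')}{2N}\Big)$$

is in $L^2(\mathbb R)$ and has exponential type at most $R'$. Its cardinal series at $t'=t$ gives

$$|f(t)|\le\sup_{\mathbb R}|f|\sum_{|t_\nu-t|\ge\eta}\Big(\frac{\eta}{e|t-t_\nu|}\Big)^N\le Ce^{-cR}.$$

Put $\phi=\sum a_n\phi_{(+,n)}$. By (8), its space derivatives of order at most $m$ at the points $\xi^q$ are $O(e^{-cR})$ on $[0,T]$. Those of order $m+1$ are $O(R^{1+m/2})$ everywhere. Take $R=C_0|\log\varepsilon|$ with $C_0$ large. Taylor's formula then yields

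$$\|\phi\|_{L^2(\omega_\varepsilon\times(0,T))}\le C\varepsilon^{m+2}R^{1+m/2}.$$

Let $Y$ be the datum with $b_{(+,n)}=\bar a_n$ for $\lambda_n\le R$ and all other $b_j$ zero. Then $\|Y\|_\gamma\le e^{R^\gamma}$, and every internal control for $Y$ satisfies $\langle h,\phi\rangle=1$. The Cauchy–Schwarz inequality concludes the proof. ∎

## 3 Wave packets for a complex aspect ratio

For $Z=(X,\Xi)\in\mathbb R^2$, let $W(Z)\psi(x)=e^{i\Xi(x-X/2)}\psi(x-X)$. We need the following result of Abreu [2, Theorem 7]. It is dual to the multiple sampling theorem of Brekke and Seip [5]. The corresponding result for frames is in [7].

**Theorem 3.1 ([2]).** *Let $\psi$ be the vector of the first $2m+1$ Hermite functions, and let $\Lambda\subset\mathbb R^2$ be a lattice of covolume greater than $2\pi/(2m+1)$. Then $(W(Z)\psi)_{Z\in\Lambda}$ is a Riesz sequence in $L^2(\mathbb R;\mathbb C^{2m+1})$.*

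The same conclusion holds for $\psi=\big((bx)^re^{-\tau x^2}\big)_{0\le r\le2m}$ whenever $b\ne0$ and $\operatorname{Re}\tau>0$. Indeed, this vector is obtained from the Hermite vector by a dilation, multiplication by $e^{-i(\operatorname{Im}\tau)x^2}$, and an invertible constant matrix. The first two operations conjugate $W(Z)$ to $W(SZ)$, where $S$ is linear and $\det S=1$.

Fix $\kappa>\pi/(2m+1)$ and $K\ge2$. Fix compact intervals $I,I'\subset(0,\infty)$ with $I$ in the interior of $I'$. Let $\chi$ be smooth and supported in $I'$, with $0\le\chi\le1$ and $\chi=1$ on $I$. Put

$$S_L(I)=\{n\in\mathbb N^2:\ s_n\in I,\ L/K\le n_1\le KL\}.$$

For complex $\alpha$ with $\operatorname{Re}\alpha>0$, we keep the formula $\lambda_n=n_1^2+\alpha n_2^2$ and define

$$t_\alpha(s)=\int_0^s\frac{ds'}{1+\alpha s'^2},\qquad\theta_\alpha=\sqrt\alpha\,t_\alpha,\qquad\Theta_n=\big(e^{il\theta_\alpha(s_n)}\big)_{|l|\le m},$$

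$$\Phi_n(s)=\kappa\lambda_n\big(t_\alpha(s)-t_\alpha(s_n)\big),\qquad E_n^\alpha(s)=\chi(s)\,e^{i\Phi_n(s)}\,\Theta_n .$$

The vector $E_n^\alpha\in L^2(\mathbb R;\mathbb C^{2m+1})$ depends holomorphically on $\alpha$. We have $\Phi_n(s_n)=0$ and

$$\Phi_n'(s)=\kappa n_1^2\,\frac{1+\alpha s_n^2}{1+\alpha s^2},\qquad\operatorname{Im}\Phi_n'(s)=-\kappa n_1^2\operatorname{Im}\alpha\;\frac{s^2-s_n^2}{|1+\alpha s^2|^2}.$$

Consequently, if $\operatorname{Im}\alpha\le0$, then

$$\operatorname{Im}\Phi_n(s)\ge c\,|\operatorname{Im}\alpha|\,L^2(s-s_n)^2\qquad(s\in I',\ n\in S_L(I)),\tag{9}$$

with $c$ locally uniform in $\alpha$.

**Proposition 3.2.** *Fix $\alpha$ with $\operatorname{Re}\alpha>0$ and $\operatorname{Im}\alpha<0$. For all large $L$ and all coefficients $a_n$,*

$$\Big\|\sum_{n\in S_L(I)}a_nE_n^\alpha\Big\|^2\ge cL^{-4m-1}\sum_{n\in S_L(I)}|a_n|^2 .$$

*Proof.* **Step 1: rescaling.** Let $z_n(s)=e^{i(\theta_\alpha(s_n)-\theta_\alpha(s))}$. For $0\le r\le2m$, the function $z_n^{-m}(z_n-1)^r$ is a combination of the powers $z_n^l=e^{-il\theta_\alpha(s)}(\Theta_n)_l$ with $|l|\le m$. So there is a matrix $M(s)$, independent of $n$ and of norm $O(L^{2m})$ on $I'$, such that

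$$M(s)\Theta_n=\Big(z_n(s)^{-m}\big(L(z_n(s)-1)\big)^r\Big)_{0\le r\le2m}.$$

Put $g_n(x)=M(x/L)E_n^\alpha(x/L)$. Then

$$\Big\|\sum a_ng_n\Big\|^2\le CL^{4m+1}\Big\|\sum a_nE_n^\alpha\Big\|^2 .$$

It is therefore enough to bound the Gram matrix of $(g_n)$ from below, uniformly in $L$.

Let $\Psi(u)=(u_2/u_1,\kappa u_1^2)$ and $Z_n=(X_n,\Xi_n)=L\Psi(n/L)$. Up to a constant of modulus one, $g_n=W(Z_n)\psi_n$, where

$$\psi_n(x)=\chi(s)\,e^{i\varphi_n(x)}M(s)\Theta_n,\qquad\varphi_n(x)=\Phi_n(s)-\Xi_nx,\qquad s=s_n+x/L .$$

We have $\varphi_n(0)=\varphi_n'(0)=0$. For $s\in I'$, each derivative of $\varphi_n$ of order at least two is bounded uniformly in $n$ and $L$, and $\operatorname{Im}\varphi_n\ge cx^2$ by (9). The function $L(z_n-1)$ vanishes at $x=0$, and each of its $x$-derivatives is uniformly bounded. Hence the $\psi_n$ lie in a bounded subset of the Schwartz space.

The points $n/L$ lie in the compact set $U=\{u:\ 1/K\le u_1\le K,\ u_2/u_1\in I\}$, on which $\Psi$ is bi-Lipschitz. Thus $|Z_n-Z_{n'}|\ge c|n-n'|$, and

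$$|(g_n,g_{n'})|\le C(1+|n-n'|)^{-4}.\tag{10}$$

Suppose that $L\to\infty$ and $n/L\to u\in U$, and put $s_*=u_2/u_1$. By Taylor's formula and dominated convergence, $\psi_n$ tends in $L^2$ to

$$\psi^u(x)=\Big(\big(-i\theta_\alpha'(s_*)x\big)^re^{-\tau x^2}\Big)_{0\le r\le2m},\qquad\tau=\frac{i\kappa u_1^2\alpha s_*}{1+\alpha s_*^2}.$$

Here $\theta_\alpha'(s_*)\ne0$, and $\operatorname{Re}\tau>0$ because $\operatorname{Im}\alpha<0$.

**Step 2: the limit systems.** Since $\det\Psi'(u)=-2\kappa$, Theorem 3.1 shows that

$$\big(W(\Psi'(u)\nu)\psi^u\big)_{\nu\in\mathbb Z^2}$$

is a Riesz sequence for every $u\in U$. The entries of its Gram matrix are $\big(W(\Psi'(u)(\nu-\nu'))\psi^u,\psi^u\big)$, multiplied by phases. These phases do not depend on $u$, because $\det\Psi'(u)$ is constant. The entries decay rapidly in $\nu-\nu'$, uniformly in $u$. By Schur's test, the Gram matrix is thus a norm-continuous function of $u$. By compactness it is at least $3c_0$ on $U$, for some $c_0>0$.

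**Step 3: finite squares.** Fix $\ell\in\mathbb N$. We claim that, for large $L$ and every square $\mathcal Q$ of $\ell\times\ell$ lattice points, the Gram matrix of $(g_n)_{n\in S_L(I)\cap\mathcal Q}$ is at least $2c_0$.

Otherwise, choose counterexamples with $L\to\infty$ and points $n^0\in S_L(I)\cap\mathcal Q$. Along a subsequence, $n^0/L\to u$ and $S_L(I)\cap\mathcal Q=n^0+V$ with a fixed finite set $V$. For $\nu\in V$, the vector $W(Z_{n^0})^{-1}g_{n^0+\nu}$ equals, up to a phase,

$$W(Z_{n^0+\nu}-Z_{n^0})\,\psi_{n^0+\nu}.$$

This converges in $L^2$ to $W(\Psi'(u)\nu)\psi^u$, which contradicts Step 2.

**Step 4: summation.** Extend $a_n$ by zero outside $S_L(I)$, and sum over all the squares. With $\varpi(\nu)=(1-|\nu_1|/\ell)_+(1-|\nu_2|/\ell)_+$, we get

$$2c_0\sum|a_n|^2\le\ell^{-2}\sum_{\mathcal Q}\Big\|\sum_{n\in\mathcal Q}a_ng_n\Big\|^2=\sum_{n,n'}\varpi(n-n')\,a_n\bar a_{n'}(g_n,g_{n'}).$$

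We have $|1-\varpi(\nu)|\le2|\nu|/\ell$. By (10) and Schur's test, the last sum differs from $\|\sum a_ng_n\|^2$ by at most $C\ell^{-1}\sum|a_n|^2$, with $C$ independent of $\ell$ and $L$. It remains to choose $\ell\ge C/c_0$. ∎

## 4 An inverse inequality for almost every plate

We return to real $\alpha$ and write $\xi=(\xi^1,\dots,\xi^p)$. The normalized columns

$$\widetilde w_n=\big(\lambda_n^{-|l|/2}P_le_n(\xi^q)\big)_{q,l}$$

satisfy $|\widetilde w_n|\le\sqrt k$.

**Theorem 4.1.** *The following holds for almost every $(\alpha,\xi)$. For all $m\ge0$, $\sigma>T_m/2$, $\eta>0$ and $\gamma_0\in(1/2,1)$, there is a set $G\subset\mathbb N^2$ with two properties. First,*

$$\#\{n\notin G:\ \lambda_n\le R\}=D'R+O(\sqrt R)\quad\text{for some }D'<\eta.\tag{11}$$

*Second, for every $n\in G$ and all coefficients $a_{n'}$,*

$$|a_n|\le e^{\lambda_n^{\gamma_0}}\Big\|\sum_{n'\in G,\ |\lambda_{n'}-\lambda_n|\le\lambda_n/2}a_{n'}\widetilde w_{n'}e^{i\lambda_{n'}t}\Big\|_{L^2(-\sigma,\sigma)}.\tag{12}$$

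*Proof.* By monotonicity we may fix $m$ and rational $\sigma,\eta,\gamma_0$. It then suffices to treat $\alpha$ near a given $\alpha_0$ for which $T_m=\pi^2/(2k\sqrt{\alpha_0})<2\sigma$.

Choose $\kappa>\pi/(2m+1)$ with $\kappa\pi/(2p\sqrt{\alpha_0})<2\sigma$. Divide $(0,\pi/2)$ into $p$ equal open arcs. In the preimage of the $q$-th arc under $\theta_{\alpha_0}$, choose compact intervals $I_q\subset\operatorname{int}I_q'$. Take them large enough, and take a small compact interval $\mathcal I$ around $\alpha_0$, so that for $\alpha\in\mathcal I$

$$\kappa|t_\alpha(I_q')|<2\sigma,\qquad D':=D\Big(1-\frac2\pi\sum_q|\theta_\alpha(I_q)|\Big)<\eta.\tag{13}$$

Put $S_L=\bigcup_qS_L(I_q)$, a set of $O(L^2)$ points independent of $\alpha$. We choose $K$ so large that, for $\alpha\in\mathcal I$ and $s_n,s_{n'}\in\bigcup I_q$,

$$L\le n_1<2L\ \text{ and }\ |\lambda_{n'}-\lambda_n|\le\lambda_n/2\quad\Longrightarrow\quad n'\in S_L.\tag{14}$$

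For a finite family in a Hilbert space, we write $\operatorname{Vol}(f_n)=\|\bigwedge f_n\|$ for the square root of its Gram determinant.

**Step 1: averaging in $\alpha$.** The function

$$V_q(\alpha)=\log\operatorname{Vol}\big(E_n^\alpha:\ n\in S_L(I_q)\big)$$

is the logarithm of the norm of a holomorphic map. It is therefore subharmonic in $\operatorname{Re}\alpha>0$.

Take a closed half-disc in $\{\operatorname{Re}\alpha>0,\ \operatorname{Im}\alpha\le0\}$ whose open diameter contains $\mathcal I$, and fix an interior point $\alpha_*$. By (9) and Hadamard's inequality, $V_q\le CL^2$ on the half-disc. By Proposition 3.2, $V_q(\alpha_*)\ge-CL^2\log L$ for large $L$. The harmonic measure at $\alpha_*$ has a density bounded below on $\mathcal I$. Applying the mean value inequality to the nonnegative superharmonic function $CL^2-V_q$, we obtain

$$\int_{\mathcal I}V_q(\alpha)\,d\alpha\ge-CL^2\log L .$$

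For $\alpha\in\mathcal I$, let $t_0$ be the midpoint of $\kappa t_\alpha(I_q')$. By (13), the operator $f\mapsto\chi(s)f(\kappa t_\alpha(s)-t_0)$ is bounded from $L^2(-\sigma,\sigma)$ to $L^2(\mathbb R)$, uniformly in $\alpha$. It maps $\Theta_ne^{i\lambda_nt}$ to $E_n^\alpha$, up to a phase. Hence, with volumes taken in $L^2(-\sigma,\sigma)$,

$$\int_{\mathcal I}\log\operatorname{Vol}\big(\Theta_ne^{i\lambda_nt}:\ n\in S_L(I_q)\big)\,d\alpha\ge-CL^2\log L.\tag{15}$$

**Step 2: averaging in $\xi$.** Write $\xi^q=(\zeta_1^q,\zeta_2^q/\sqrt\alpha)$, and let $\zeta$ range over $\mathbb T^{2p}=(\mathbb R/2\pi\mathbb Z)^{2p}$. The $q$-th block of $\widetilde w_n$ is a combination of the four exponentials $e^{i(\pm n_1\zeta_1^q\pm n_2\zeta_2^q)}$. The coefficient of $e^{in\cdot\zeta^q}$ is $-\Theta_n/4$. Put

$$\mathcal P_L(\alpha,\zeta)=\bigwedge_{n\in S_L}\widetilde w_ne^{i\lambda_nt}.$$

There are $d^1,\dots,d^p\in\mathbb N^2$ such that $d^q\cdot n>d^{q'}\cdot n$ whenever $s_n\in I_q$ and $q'\ne q$. To construct them, choose a rational $\rho_q$ strictly between $I_q$ and $I_{q+1}$, and set $d^q=(N-\rho_1-\dots-\rho_{q-1},\,q)$ with $N$ a large integer. Then $(d^{q+1}-d^q)\cdot n=n_1(s_n-\rho_q)$, and it remains to clear denominators.

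Replace each $\zeta^q$ by $\zeta^q+\vartheta d^q$. Each factor of $\mathcal P_L$ becomes a Laurent polynomial in $e^{i\vartheta}$. If $s_n\in I_q$, its only term of top degree comes from $e^{in\cdot\zeta^q}$ and lies in the $q$-th block. Different blocks are orthogonal. So the coefficient of highest possible degree in $\mathcal P_L$ has norm

$$4^{-\#S_L}\prod_q\operatorname{Vol}\big(\Theta_ne^{i\lambda_nt}:\ n\in S_L(I_q)\big).$$

By subharmonicity, the mean of $\log\|\mathcal P_L\|$ over $\vartheta$ is at least the logarithm of this number. Integrating in $\zeta$ and $\alpha$, and using (15), we get

$$\int_{\mathcal I\times\mathbb T^{2p}}\log\|\mathcal P_L\|\,d\alpha\,d\zeta\ge-CL^2\log L .$$

By Hadamard's inequality, every subfamily of $(\widetilde w_ne^{i\lambda_nt})_{n\in S_L}$ has volume at most $e^{C_1L^2}$. Apply Markov's inequality to $C_1L^2-\log\|\mathcal P_L\|\ge0$, and then the Borel–Cantelli lemma along the powers of two. For almost every $(\alpha,\zeta)$ there is a dyadic $L_0$ such that

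$$\|\mathcal P_L\|\ge\exp(-L^2\log^3L)\quad\text{for all dyadic }L\ge L_0.\tag{16}$$

**Step 3: removing a few modes.** Fix such a point $(\alpha,\zeta)$ and a dyadic $L\ge L_0$. If a vector of the family is at distance less than $\exp(-L^{2\gamma_0})$ from the span of the others, remove it. Repeat this as long as possible. Each removal multiplies the volume by at least $\exp(L^{2\gamma_0})$. By (16) and the upper bound on volumes, the number of removals is at most

$$CL^{2-2\gamma_0}\log^3L=O(L).$$

Let $G$ be the set of those $n$ with $s_n\in\bigcup I_q$ and $n_1\ge L_0$ which are not removed for any $L$. A mode with $\lambda_n\le R$ can be removed only when $L\le K\sqrt R$. So (4) and (13) give (11). For $n\in G$, take the dyadic $L$ with $L\le n_1<2L$. Then (12) follows from (14) and $L^2\le\lambda_n$. ∎

Almost every real $x$ satisfies $\operatorname{dist}(Nx,\mathbb Z)\ge c(x)N^{-2}$ for all $N\in\mathbb N$. Apply this to $\alpha$, $\zeta_1^1/\pi$ and $\zeta_2^1/\pi$. For almost every $(\alpha,\xi)$ we obtain

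$$|\mu_j-\mu_{j'}|\ge c|\mu_j|^{-2}\quad(j'\ne j),\qquad|w_n|\ge|e_n(\xi^1)|\ge c\lambda_n^{-2}.\tag{17}$$

We call $(\alpha,\xi)$ *admissible* if (17) and the conclusion of Theorem 4.1 hold. Almost every pair is admissible.

## 5 Estimates on the pointwise controls

Throughout this section $(\alpha,\xi)$ is admissible. Let $\mathcal B_\sigma$ be the Banach space of entire functions of exponential type at most $\sigma$ which are bounded on $\mathbb R$, with the norm $\|F\|_\infty=\sup_{\mathbb R}|F|$. Its elements satisfy $|F(z)|\le\|F\|_\infty e^{\sigma|\operatorname{Im}z|}$.

For $\eta>0$ and $0<\gamma_2<1$, the Fourier transform of a suitable Gevrey function supported in $[-\eta,\eta]$ is an entire function $B$ with

$$B(0)=1,\qquad|B(z)|\le C\exp\big(\eta|\operatorname{Im}z|-|z|^{\gamma_2}\big).\tag{18}$$

**Lemma 5.1.** *Let $S\subset\mathbb N^2$ satisfy $N_S(R):=\#\{n\in S:\lambda_n\le R\}=D'R+O(\sqrt R)$. Put*

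$$\Pi(z)=\prod_{n\in S}\big(1-z^2/\lambda_n^2\big),\qquad\ell(z)=(1+|z|)^{1/2}\log(2+|z|).$$

*Then $\log|\Pi(z)|\le\pi D'|\operatorname{Im}z|+C\ell(z)$ for all $z$. For each fixed $c>0$, we have $\log|\Pi(z)|\ge\pi D'|\operatorname{Im}z|-C\ell(z)$ when $z$ is at distance at least $c(1+|z|)^{-2}$ from the zeros. At each zero $\mu$, we have $\log|\Pi'(\mu)|\ge-C\ell(\mu)$.*

*Proof.* For $|\operatorname{Im}z|\ge1$, integration by parts gives

$$\log|\Pi(z)|=\operatorname{Re}\int_0^\infty\frac{2z^2N_S(r)}{r(z^2-r^2)}\,dr=\pi D'|\operatorname{Im}z|+O\Big(\int_0^\infty\frac{|z|^2\,dr}{\sqrt r\,|z^2-r^2|}\Big),$$

and the error is $O(\ell(z))$. For $|\operatorname{Im}z|\le1$ and $x=\operatorname{Re}z$, a comparison of the factors gives

$$0\le\log\frac{|\Pi(x+i)|}{|\Pi(z)|}\le\frac12\sum_{\Pi(\mu)=0}\log\big(1+|z-\mu|^{-2}\big).$$

An interval $[r,r+1]$ contains $O((1+|r|)^{1/2})$ zeros. So the sum is $O(\ell(z))$ under the distance assumption. For $\Pi'(\mu)$, omit the vanishing factor and use (17). ∎

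**Theorem 5.2.** *Let $m\ge0$, $\sigma>T_m/2$ and $1/2<\gamma_0<1$. There are rows $F_j\in(\mathcal B_\sigma)^k$, $j\in J$, such that*

$$F_j(\mu_{j'})\,w_{j'}=\delta_{jj'},\qquad\|F_j\|_\infty\le C\exp\big(C|\mu_j|^{\gamma_0}\big)\qquad(j,j'\in J).\tag{19}$$

*Proof.* Choose $\eta>0$ with $\sigma_0=\sigma-3\eta>T_m/2$, and choose $\gamma_0<\gamma_1<\gamma_2<1$. Take $B$ as in (18). Let $G$ be given by Theorem 4.1 for $\sigma_0$, with $\pi D'<\eta$. Put $J_G=\{+,-\}\times G$.

**Step 1: approximate interpolation on $J_G$.** Let $n\in G$. By (12) and the Riesz representation theorem, there is a row $f_n\in L^2(-\sigma_0,\sigma_0)^k$ of norm at most $e^{\lambda_n^{\gamma_0}}$ such that $H_n(z)=\int f_n(t)e^{izt}dt$ satisfies

$$H_n(\lambda_{n'})\widetilde w_{n'}=\delta_{nn'}\qquad(n'\in G,\ |\lambda_{n'}-\lambda_n|\le\lambda_n/2).$$

To pass from $\widetilde w$ to $w$, let $\mathcal T_{n,l}$ be the Taylor polynomial of $z^{-|l|/2}$ at $\lambda_n$, of degree $N=\lfloor\lambda_n^{\gamma_1}\rfloor$. The Taylor coefficients of $(1+z)^{-|l|/2}$ at $0$ grow at most polynomially. So, for real $x$ and $r=|x-\lambda_n|$,

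$$\begin{aligned}|x^{|l|/2}\mathcal T_{n,l}(x)-1|&\le C(2/3)^N&&\text{if }r\le\lambda_n/2,\\ |\mathcal T_{n,l}(x)|&\le C(3r/\lambda_n)^N&&\text{if }r\ge\lambda_n/2 .\end{aligned}$$

In the second case $\lambda_n\le2r$ and $|x|\le3r$. Since $\gamma_1<\gamma_2$, we then have $|B(x-\lambda_n)\mathcal T_{n,l}(x)|\le Ce^{-r^{\gamma_2}/2}$.

Let $F^0_{(+,n)}$ be the row with entries $B(z-\lambda_n)\,\mathcal T_{n,l}(z)\,(H_n)_{q,l}(z)$, and put $F^0_{(-,n)}(z)=F^0_{(+,n)}(-z)$. These rows have type at most $\sigma_0+\eta$, and $\|F_j^0\|_\infty\le Ce^{|\mu_j|^{\gamma_0}}$. Since $\gamma_0<\gamma_1$, the two cases above give, for $j,j'\in J_G$,

$$F_j^0(\mu_{j'})w_{j'}=\delta_{jj'}+\mathcal E_{jj'},\qquad|\mathcal E_{jj'}|\le C_2\varrho_j\varrho_{j'},\qquad\varrho_j=e^{-c|\mu_j|^{\gamma_1}}.$$

**Step 2: exact interpolation on $J_G$.** Delete finitely many elements of $G$ so that $C_2\sum_{J_G}\varrho_j^2\le1/2$. This preserves (11). The Neumann series gives $(\mathrm{Id}+\mathcal E)^{-1}=\mathrm{Id}+\mathcal E'$, with $|\mathcal E'_{jj'}|\le2C_2\varrho_j\varrho_{j'}$. The series

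$$F_j^1=F_j^0+\sum_{j'\in J_G}\mathcal E'_{jj'}F_{j'}^0$$

converges in $(\mathcal B_{\sigma_0+\eta})^k$. Its sum satisfies (19) for $j,j'\in J_G$.

**Step 3: the remaining modes.** We add them by a procedure related to Haraux's method of adding frequencies [8]. Let $\Pi$ be the product of Lemma 5.1 for $S=\mathbb N^2\setminus G$. It has type at most $\eta$. For real $x$ and any $j$,

$$|\Pi(x)|\le Ce^{|x|^{\gamma_0}}\le Ce^{|\mu_j|^{\gamma_0}}e^{|x-\mu_j|^{\gamma_0}}.$$

For $j\in J_G$, put

$$F_j(z)=F_j^1(z)\,B(z-\mu_j)\,\frac{\Pi(z)}{\Pi(\mu_j)}.$$

By Lemma 5.1, (17) and (18), this row belongs to $(\mathcal B_\sigma)^k$ and satisfies (19) for all $j'\in J$.

For $j\notin J_G$, let $w_j^*$ be the conjugate transpose of $w_j$, and put

$$R_j(z)=\frac{\Pi(z)B(z-\mu_j)}{\Pi'(\mu_j)(z-\mu_j)}\,\frac{w_j^*}{|w_j|^2},\qquad F_j=R_j-\sum_{j'\in J_G}\big(R_j(\mu_{j'})w_{j'}\big)F_{j'}.$$

The same estimates, together with the maximum principle near $\mu_j$, give

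$$|R_j(x)|\le C\exp\big(C|\mu_j|^{\gamma_0}-|x-\mu_j|^{\gamma_2}/2\big)\qquad(x\in\mathbb R).$$

We have $|\mu_{j'}|^{\gamma_0}\le|\mu_j|^{\gamma_0}+|\mu_{j'}-\mu_j|^{\gamma_0}$ and $\gamma_0<\gamma_2$. So the term of index $j'$ in the series has norm at most $C\exp(C|\mu_j|^{\gamma_0}-|\mu_{j'}|^{\gamma_0})$. The series therefore converges in $(\mathcal B_\sigma)^k$, and $F_j$ satisfies the bound in (19). The interpolation conditions hold by construction. ∎

The existence of this family above $T_m$ yields a uniqueness property below $T_m$.

**Proposition 5.3.** *Let $T<T_m$, and let $F$ be a row of $k$ entire functions with $|F(z)|\le C_F(1+|z|)^{C_F}e^{T|\operatorname{Im}z|/2}$.*

1. *If $F(\lambda_n)w_n=0$ for all but finitely many $n$, then $F=0$.*
2. *For every finite $J_0\subset J$, $N\ge0$ and $z_0\in\mathbb C$, there is $C$, independent of $F$, such that*
$$|F(z_0)|\le C\sup_{j\notin J_0}|\mu_j|^{-N}|F(\mu_j)w_j| .$$

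*Proof.* Since $\pi D=kT_m/2$, we can choose $\sigma>T_m/2$ and $0<\eta<\sigma$ with

$$T/2+(k-1)\sigma+\eta<\pi D .$$

Take $F_j$ from Theorem 5.2 and $B$ from (18), with $\gamma_2>\gamma_0$. Define the $k\times k$ matrix

$$A(z)=B(z)\,\mathrm{Id}-z\sum_{j\in J}\frac{B(\mu_j)}{\mu_j}\,w_jF_j(z).$$

Then $A(0)=\mathrm{Id}$, $A(\mu_j)w_j=0$ for all $j$, and $\|A(z)\|\le C(1+|z|)e^{\sigma|\operatorname{Im}z|}$.

If the adjugate $\operatorname{adj}A(\mu_j)$ is not zero, then the kernel of $A(\mu_j)$ is $\mathbb Cw_j$. So in every case the columns of $\operatorname{adj}A(\mu_j)$ are multiples of $w_j$. By (17), each entry $g$ of the row $F\operatorname{adj}A$ satisfies

$$|g(\mu_j)|\le C|\mu_j|^{k+1}|F(\mu_j)w_j|.\tag{20}$$

Moreover $|g(z)|$ is bounded by a polynomial in $|z|$ times $e^{\tau|\operatorname{Im}z|}$, where $\tau=T/2+(k-1)\sigma$.

1\. Suppose $g\ne0$. By the Cartwright–Levinson theorem [14, Lecture 17], such a function has at most $\tau R/\pi+o(R)$ zeros in $[0,R]$. Since $\tau<\pi D$, this contradicts (4) and (20). Thus $F\operatorname{adj}A=0$. As $\det A\not\equiv0$, we get $F=0$.

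2\. Let $\Sigma$ be the supremum in the statement, and let $\Pi$ be the product of Lemma 5.1 for $S=\mathbb N^2$. Put $B_0(z)=B(z)\prod_{j\in J_0}(z-\mu_j)$. Consider the circles centred at $0$ whose radii lie midway between consecutive eigenvalues. By Lemma 5.1, (17) and (18), the quotient $gB_0/\Pi$ tends to $0$ uniformly on these circles as the radius grows. The residue theorem gives

$$g(z)B_0(z)=\sum_{j\notin J_0}g(\mu_j)B_0(\mu_j)\,\frac{\Pi(z)}{\Pi'(\mu_j)(z-\mu_j)}.$$

By (18), (20) and Lemma 5.1, the right side is $O(\Sigma)$ on compact sets. Now $F=(F\operatorname{adj}A)A/\det A$. Hence $|F|\le C\Sigma$ on a circle around $z_0$ which avoids the zeros of $B_0\det A$. The maximum principle completes the proof. ∎

## 6 The limit as $\varepsilon\to0$

We first identify the minimal times of the limit problems.

**Theorem 6.1.** *Let $(\alpha,\xi)$ be admissible, $m\ge0$ and $1/2<\gamma<1$.*

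1. *If $T>T_m$, every $Y\in X_\gamma$ has a smooth pointwise control of order at most $m$, with $\|v_{q,\beta}\|_{H^N}\le C_N\|Y\|_\gamma$ for every $N$.*
2. *If $T<T_m$, no nonzero finite combination has a pointwise control of order at most $m$.*

*Proof.* 1\. Choose $T_m/2<\sigma<\sigma+\eta<T/2$ and $1/2<\gamma_0<\gamma$. With $F_j$ from Theorem 5.2 and $B$ from (18), put

$$F(z)=\sum_{j\in J}b_j\,B(z-\mu_j)F_j(z).$$

This row has type at most $\sigma+\eta$, and $F(\mu_j)w_j=b_j$. On $\mathbb R$ it satisfies $|F(x)|\le C_N(1+|x|)^{-N}\|Y\|_\gamma$ for every $N$. By the Paley–Wiener theorem, $F(z)=\int f(t)e^{iz(t-T/2)}dt$ with $f\in C_c^\infty(0,T)^k$. The distribution $h$ defined by

$$\langle h,\phi\rangle=\sum_{q,l}\int_0^Tf_{q,l}(t)\,(P_l\phi)(\xi^q,t)\,dt$$

has the form (7), solves (5), and satisfies the stated bounds.

2\. Let (7) be a control for a finite combination. With the rows of (8), put

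$$F^\pm(z)=\sum_{q,\beta}(-1)^{|\beta|}\big\langle v_{q,\beta},e^{\pm iz(t-T/2)}\big\rangle\,Q_{q,\beta}(z).\tag{21}$$

These rows satisfy the growth assumption of Proposition 5.3, and $F^\pm(\lambda_n)w_n=b_{(\pm,n)}$. By part 1 of that proposition, $F^\pm=0$. Hence all $b_j$ vanish and $Y=0$. ∎

The main result of the paper is the following.

**Theorem 6.2.** *Let $p\ge1$, and let $(\alpha,\xi)$ be admissible, as is the case for almost every pair. Let $1/2<\gamma<1$, $m\ge0$ and $T_m<T<T_{m-1}$.*

1. *For small $\varepsilon$,*
$$\varepsilon^{-1-m}\exp(-C|\log\varepsilon|^\gamma)\le\mathcal K_\varepsilon(T)\le C\varepsilon^{-1-m}.$$
*In particular, $\log\mathcal K_\varepsilon(T)/\log(1/\varepsilon)\to m+1$.*

2. *Every $Y\in X_\gamma$ has internal controls $h_\varepsilon$, with $\|h_\varepsilon\|_{L^2}\le C\varepsilon^{-1-m}\|Y\|_\gamma$, which converge in $\mathcal D'(\Omega\times\mathbb R)$ to a smooth pointwise control for $Y$ of order at most $m$. The corresponding solutions coincide with the limit solution outside $\omega_\varepsilon$.*

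3. *If $m\ge1$ and $Y$ is a nonzero finite combination, no sequence of internal controls for $Y$ with $\varepsilon\to0$ converges in $\mathcal D'(\Omega\times\mathbb R)$ to a distribution of the form (7) of order less than $m$.*

4. *If $m\le2$ and $Y$ is a nonzero finite combination, then for small $\varepsilon$*
$$c_Y\,\varepsilon^{-1-m}\le\mathcal K_\varepsilon(T,Y)\le C_Y\,\varepsilon^{-1-m}.$$

*Proof.* Theorem 6.1 and Lemma 2.1 give assertion 2, and hence the upper bounds in 1 and 4. The lower bound in 1 follows from (6) if $m=0$. If $m\ge1$, it is Proposition 2.2 with $m-1$ in place of $m$.

In 3, the controls are supported in a fixed compact set, so the equations (5) pass to the limit. The limit would be a pointwise control of order at most $m-1$ in a time $T<T_{m-1}$. This contradicts Theorem 6.1.

It remains to prove the lower bound in 4. For $m=0$ it is (6). Let $m\in\{1,2\}$, and take the columns $w_j$ and the rows $Q_{q,\beta}$ of order $m-1$. Given an internal control $h$ for $Y$, put

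$$v_{q,\beta}(t)=\frac{(-1)^{|\beta|}}{\beta!}\int_{|x-\xi^q|<\varepsilon}(x-\xi^q)^\beta\,h(x,t)\,dx\qquad(|\beta|\le m-1),$$

and define $F^+$ by (21). Since $m-1\le1$, the rows $Q_{q,\beta}$ are constant. Taylor's formula for $e_n$ therefore gives, for both signs of $\mu_j$,

$$|F^+(\mu_j)w_j-b_j|\le C\varepsilon^{m+1}|\mu_j|^{m/2}\|h\|_{L^2}.$$

Apply part 2 of Proposition 5.3, at the order $m-1$, with $J_0=\{j:\ b_j\ne0\}$ and $N=m/2$. For a fixed $j\in J_0$ we get $|F^+(\mu_j)|\le C\varepsilon^{m+1}\|h\|_{L^2}$. Hence $0<|b_j|\le C\varepsilon^{m+1}\|h\|_{L^2}$. ∎

The controls in assertion 2 need not be those of least norm. When $m=0$ the least-norm controls also have pointwise limits, which is the two-dimensional counterpart of the passage to the limit in [1] and [6].

**Corollary 6.3.** *Let $(\alpha,\xi)$ be admissible, $T>|\Omega|/(2p)$ and $Y\in X_\gamma$. Every sequence $\varepsilon\to0$ has a subsequence along which the internal controls of least norm converge in $\mathcal D'(\Omega\times\mathbb R)$ to a control $\sum_qv_q(t)\delta_{\xi^q}$ for $Y$, with $v_q\in L^2(0,T)$.*

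*Proof.* By Theorem 6.2 these controls satisfy $\|h_\varepsilon\|_{L^2}\le C/\varepsilon$. So the functions $v_q^\varepsilon=\int_{|x-\xi^q|<\varepsilon}h_\varepsilon\,dx$ are bounded in $L^2(0,T)$, and a subsequence converges weakly. The pairing of $h_\varepsilon-\sum_qv_q^\varepsilon\delta_{\xi^q}$ with a smooth function is $O(\varepsilon^2\|h_\varepsilon\|_{L^2})=O(\varepsilon)$. We can therefore pass to the limit in (5). ∎

**Remark 6.4.** Theorem 6.1, assertions 1–3 of Theorem 6.2 and Corollary 6.3 also hold for the Schrödinger equation

$$i\partial_ty+\Delta y=h\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),$$

with the same times $T_m$ and the same admissible pairs. Its moment equations involve only the indices $(+,n)$, and Lemma 2.1 applies because $i\partial_t+\Delta$ divides $\partial_t^2+\Delta^2$. The proof of assertion 4 uses frequencies of both signs, and we do not claim it for this equation.

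## References

[1] M. Abdelli and A. Ben Aissa, *Pointwise controllability as limit of internal controllability for the beam equation*, arXiv:1406.5681.

[2] L. D. Abreu, *Sampling and interpolation in Bargmann–Fock spaces of polyanalytic functions*, Appl. Comput. Harmon. Anal. 29 (2010), 287–302. Numbering as in arXiv:0901.4386.

[3] K. Ammari and M. Sini, *Controllability of acoustic waves by point sources: reachable states and stable reconstruction*, arXiv:2611.20059.

[4] A. Barhoumi, V. Komornik and M. Mehrenberger, *A vectorial Ingham–Beurling theorem*, arXiv:0903.3361.

[5] S. Brekke and K. Seip, *Density theorems for sampling and interpolation in the Bargmann–Fock space III*, Math. Scand. 73 (1993), 112–126.

[6] C. Fabre and J.-P. Puel, *Pointwise controllability as limit of internal controllability for the wave equation in one space dimension*, Portugal. Math. 51 (1994), 335–350.

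[7] K. Gröchenig and Yu. Lyubarskii, *Gabor (super)frames with Hermite functions*, Math. Ann. 345 (2009), 267–286.

[8] A. Haraux, *Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire*, J. Math. Pures Appl. 68 (1989), 457–465.

[9] A. Haraux and S. Jaffard, *Pointwise and spectral control of plate vibrations*, Rev. Mat. Iberoamericana 7 (1991), 1–24.

[10] M. R. Herman, *Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2*, Comment. Math. Helv. 58 (1983), 453–502.

[11] S. Jaffard, *Contrôle interne exact des vibrations d'une plaque rectangulaire*, Portugal. Math. 47 (1990), 423–429.

[12] V. Komornik and P. Loreti, *Observability of rectangular membranes and plates on small sets*, arXiv:1308.4553.

[13] C. Letrouit, *From internal to pointwise control for the 1D heat equation and minimal control time*, arXiv:2002.02398.

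[14] B. Ya. Levin, *Lectures on Entire Functions*, Transl. Math. Monogr. 150, Amer. Math. Soc., 1996.
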